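# Continuum-armed Bandit Optimization with Ordinal Batch Comparisons: Tight Regret and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chen, Wang and Zeng (2025) showed that a $k$-smooth function of $d$ variables can be maximized with regret $\tilde O(T^{(k+d)/(2k+d)})$ from biased batch comparisons. Their oracle estimates *how much* better one action is than another. We determine what survives when the oracle only says *which* action is better. If it names the better action but may call a close comparison a tie, their rate is attainable if and only if $1/k+1/d\ge 1/4$. Otherwise the minimax regret exponent is $(2k+d)/(3k+d+4k/d)$. The same transition occurs for dueling bandits under a margin condition, and for numerical comparisons of a monotone proxy of the objective. If the oracle reports only the sign of its biased estimate, the exponent is $(2k+d)/(3k+d)$ for all $k$ and $d$. The lower bounds hold for all randomized policies, and deterministic algorithms match them up to logarithmic factors.

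## 1. Introduction

We study the maximization of an unknown smooth function $f$ on $[0,1]^d$ over $T$ periods from pairwise comparisons. In the model of Chang et al. (2025), the decision maker holds a pair of actions $(x,x')$ for $n$ periods. It then receives an estimate of $f(x')-f(x)$ whose error, possibly systematic, is of order $n^{-1/2}$. Their regret bound for $k$-smooth objectives is already optimal in $T$. The room for improvement lies in the assumption, because the oracle must measure differences in the units of $f$. This can fail in several ways.

1. **Experiments on a proxy metric.** A firm compares two decisions by a score that ranks them as profit does. The increasing map from score to profit is unknown.
2. **Preference feedback.** The better action wins with a margin at least proportional to the difference in value. No known link function converts win rates into differences.
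3. **Winner-only reports.** A biased experiment announces its winner and nothing else.

The existing algorithm exploits smoothness by fitting local polynomials to estimated differences of $f$. None of these settings supplies such estimates.

### 1.1 Our contributions

Define

$$
\alpha_0=\frac{k+d}{2k+d},\qquad \alpha_1=\frac{2k+d}{3k+d+4k/d},\qquad \alpha_2=\frac{2k+d}{3k+d},\qquad \alpha^*=\max\{\alpha_0,\alpha_1\}.
$$

Equivalently, $\alpha_i=p_i/(p_i+1)$, where

$$
p_0=1+\frac dk,\qquad p_1=\frac{d}{d+4}\Big(2+\frac dk\Big),\qquad p_2=2+\frac dk. \tag{1}
$$

Hence $\alpha_1>\alpha_0$ exactly when $1/k+1/d<1/4$.

- We prove an $\Omega(T^{\alpha^*})$ lower bound for oracles that answer "better", "worse" or "tie". It holds even with unbiased numerical observations of a monotone proxy. For $d\ge5$, the exponent stays bounded away from $1/2$ however smooth $f$ is.
- We give a matching algorithm. When $1/k+1/d\ge1/4$, which includes all $k\le4$ and all $d\le4$, it attains the rate of Chang et al. (2025) from three-valued answers.
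- We show that winner-only reports have minimax regret $\tilde\Theta(T^{\alpha_2})$. Losing the ability to report a tie therefore always costs a power of $T$.

The algorithms serve to show that the lower bounds are sharp. We make no claim of computational efficiency.

### 1.2 Related works

**Table 1.** Minimax regret for $k$-smooth objectives, up to logarithmic factors.

| Feedback | Regret | Reference |
|---|---|---|
| Noisy values of $f$ | $T^{\alpha_0}$ | Wang et al. (2019), Liu et al. (2021) |
| Biased differences of $f$ | $T^{\alpha_0}$ | Chang et al. (2025) |
| Better, worse or tie | $T^{\max\{\alpha_0,\alpha_1\}}$ | **This paper** |
| Monotone proxy, or duels with a margin | $T^{\max\{\alpha_0,\alpha_1\}}$ | **This paper** |
| Sign of a biased difference | $T^{\alpha_2}$ | **This paper** |

*Continuous dueling bandits* were studied under concavity by Yue and Joachims (2009) and Kumagai (2017). Our margin condition comes from Jamieson et al. (2012), who treat strongly convex objectives. Without concavity, Sharma et al. (2026) consider Lipschitz utilities, and Kayal et al. (2025) consider kernel classes with a known link. Xu et al. (2020) combine duels with direct evaluations. Malherbe et al. (2016) optimize from noiseless rankings. To our knowledge, the minimax regret under higher-order smoothness was not known for any of our feedback models.

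Our lower bounds follow a pattern used for unknown smoothness by Locatelli and Carpentier (2018): small regret on one instance limits the exploration available for another. The new element is the instance in Section 3.2.

Our upper bounds borrow several tools. The pigeonhole and sampling steps in Lemma 3 adapt the *inference dimension* method of Kane et al. (2017, 2019). Ranking imprecise comparisons by round robin is from Ajtai et al. (2016). We also use barycentric spanners (Awerbuch and Kleinberg 2008) and the algebraic lemma of Yomdin (1987) and Gromov (1987).

## 2. Problem formulation and assumptions

### 2.1 Ordinal comparison oracles

A call $\mathcal O(n,x,x')$ plays the pair $(x,x')$ for $n$ periods and returns one answer $y$. Write $\Delta=f(x')-f(x)$, and let $\gamma\ge1$ be known.

**Definition 1.**

- A *$\gamma$-verdict oracle* returns $y\in\{-1,0,1\}$. An answer $y=\pm1$ is valid if $y\Delta\ge0$. The answer $0$ is valid if $|\Delta|\le\sqrt{\gamma/n}$.
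- A *$\gamma$-sign oracle* returns $y\in\{-1,1\}$. The answer is valid if $y\Delta\ge-\sqrt{\gamma/n}$.

In both cases, each answer is valid with probability at least $1-T^{-2}$ given the past.

Chang et al. (2025) call a numerical oracle $(\gamma_1,\gamma_2)$-consistent if, for every $\delta$, its error exceeds $\sqrt{(\gamma_1+\gamma_2\ln(1/\delta))/n}$ with probability at most $\delta$. We read this conditionally on the past.

**Example 1 (Proxy metrics).** Call $u$ a *proxy* for $f$ if $f=\psi\circ u$ for some strictly increasing, 1-Lipschitz $\psi$. In particular, $f$ is its own proxy. Suppose a $(\gamma_1,\gamma_2)$-consistent oracle estimates $u(x')-u(x)$. Report the sign of the estimate if its magnitude exceeds $\sqrt{(\gamma_1+2\gamma_2\ln T)/n}$, and report $0$ otherwise. This is a verdict oracle for any $\gamma\ge4(\gamma_1+2\gamma_2\ln T)$.

**Example 2 (Duels with a margin).** Each period yields an independent duel whose law depends only on the pair. The better action wins with probability at least $1/2+|\Delta|/\sqrt{\gamma_0}$. Report the majority winner if its win rate exceeds $1/2+\sqrt{\ln(2T^2)/(2n)}$, and report $0$ otherwise. By Hoeffding's inequality, this is a verdict oracle with $\gamma=2\gamma_0\ln(2T^2)$.

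**Example 3 (Winner-only reports).** The sign of a $(\gamma,0)$-consistent estimate of $\Delta$ is a $\gamma$-sign oracle. Conversely, a valid sign answer $y$ is the sign of $y\max\{|\Delta|,\sqrt{\gamma/n}\}$, which is a $(4\gamma,0)$-consistent estimate.

### 2.2 Function class, policies and regret

Let $\mathcal X=[0,1]^d$, with no knapsack constraint. For an integer $k\ge1$ and $M>0$, the class $\Sigma_d(k,M)$ consists of the $C^k$ functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M$ in absolute value. Write $f^*=\max f$ and $\operatorname{gap}(x)=f^*-f(x)$.

A policy chooses each call from past answers and private randomness until $T$ periods are used. If $(x_t,x_t')$ is played in period $t$, its regret is

$$
\mathbb E\sum_{t=1}^T\big[\operatorname{gap}(x_t)+\operatorname{gap}(x_t')\big].
$$

Constants $c,C$ and those in $O(\cdot)$ depend only on $d,k,M$. The notation $\tilde O(\cdot)$ also hides a power of $\ln T$ depending on $d,k$.

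## 3. Lower bounds for smooth functions

The classical construction hides a peak of height $\varepsilon$. We hide a much taller peak, of height about $\tau$, that exceeds the visible optimum by only $\varepsilon$. A policy can look for its wide shoulder, where the signal has size $\tau$, at a cost of $\tau^{-d/k}\tau^{-2}$. It can instead look for its narrow tip, where the signal is large, at a cost of $\tau^{-d/k}(\tau/\varepsilon)^{d/2}$. The two costs agree at $\tau=\varepsilon^{d/(d+4)}$, where both equal $\varepsilon^{-p_1}$.

We now make this precise. All proofs are in the supplementary material.

### 3.1 A change of environment

An *environment* is an objective together with a feedback rule. Let $\Omega=[1/2,1]^d$ and $Q=[5/8,7/8]^d$.

**Lemma 1.** *Fix a policy, $a,V>0$ and $0<\varepsilon\le g$. Consider environments with objectives $f_0$ and $f_z$, $z\in Q$, and transcript laws $\mathbb P_0$ and $\mathbb P_z$. Suppose the following hold for a jointly measurable function $D_z(x)$.*

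1. *Under $f_0$, every point of $\Omega$ has gap at least $ag$. Under $f_z$, every point outside $\Omega$ has gap at least $a\varepsilon$.*
2. *$D_z$ vanishes outside $\Omega$. For every $x$, the average of $D_z(x)^2$ over $z\in Q$ is at most $V$.*
3. *$\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\sqrt{8\mathcal E_z/\gamma}$, where $\mathcal E_z=\mathbb E_0\sum_t[D_z(x_t)^2+D_z(x_t')^2]$.*

*Then the regret in some environment is at least $a\min\{\varepsilon T/2,\ g\gamma/(128V)\}$.*

### 3.2 A tall peak with a narrow tip

Let $0<\varepsilon\le\tau\le8^{-k}$ and $h=\tau^{1/k}$. Put

$$
b(x)=(1-\|x\|_2^2)_+^{k+1},\qquad w(x)=b(4x-\mathbf 1),\qquad b_z(x)=b\big((x-z)/h\big).
$$

The hill $w$ vanishes on $\Omega$, and $b_z$ vanishes outside $\Omega$.

Fix a $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[4,\infty)$, and has $0\le\Psi'\le1/2$. Define

$$
\psi(v)=\tau\Psi(v/\tau)+\varepsilon v,\qquad f_0=aw,\qquad f_z=a\big[\psi(w)+(\tau+2\varepsilon)b_z\big],\qquad u_z=a\,\psi^{-1}(f_z/a). \tag{2}
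$$

Under $f_z$, the hill is flattened to height $a(\tau+\varepsilon)$. The proxy $u_z$ still shows it at full height.

**Lemma 2.** *For every sufficiently small constant $a\in(0,1/8]$, the following hold.*

1. *$f_0$ and $f_z$ belong to $\Sigma_d(k,M)$ and satisfy condition 1 of Lemma 1 with $g=1$.*
2. *$u_z$ is a proxy for $f_z$ with values in $[0,1/4]$.*
3. *$D_z=u_z-f_0$ satisfies condition 2 of Lemma 1 with $V=C\tau^{d/k}[\tau^2+(\varepsilon/\tau)^{d/2}]$.*

### 3.3 Main lower bound

**Theorem 1.** *Let $\gamma\ge1$ and $T\ge C\gamma$. The following hold for every policy.*

1. *Some $f\in\Sigma_d(k,M)$ and some $\gamma$-verdict oracle force regret at least $c\gamma^{1-\alpha^*}T^{\alpha^*}$.*
2. *The same bound holds, for some $f\in\Sigma_d(k,M)$ and some proxy $u$, if each period instead reveals either*
   - *(a) a duel that $x'$ wins with probability $1/2+(u(x')-u(x))/\sqrt\gamma$, or*
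   - *(b) the values $u(x)$ and $u(x')$ with independent $N(0,\gamma)$ noise.*
3. *Some $f\in\Sigma_d(k,M)$ and some $\gamma$-sign oracle force regret at least $c\gamma^{1-\alpha_2}T^{\alpha_2}$.*

**Remark 1.** The oracles in parts 1 and 3 are deterministic and always valid. Every hard objective has an interior maximizer, as Chang et al. (2025) assume. The duels in part 2(a) are linear in a utility, so they satisfy strong stochastic transitivity and the stochastic triangle inequality of Yue et al. (2012).

## 4. Algorithms for smooth functions

The main algorithm maintains a finite list of candidates and alternates two operations.

1. **Compression.** Comparisons of accuracy $\tau$ replace the list by one of controlled size. The best value falls by at most $\eta$, which may be far smaller than $\tau$.
2. **Elimination.** Each candidate duels a champion. The survivors have small gaps, so the next compression can afford longer comparisons.

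A *$\tau$-comparison* names a winner and a loser with $f(\text{winner})\ge f(\text{loser})-\tau$. A valid answer from either oracle with $n=\lceil\gamma/\tau^2\rceil$ provides one, with ties broken arbitrarily. Sections 4.1 and 4.2 assume $k\ge2$ and $0<\tau\le1$.

### 4.1 Local polynomials and ordinal localization

Divide $\mathcal X$ into $J^d$ equal cubes, where $J=\lceil\tau^{-1/k}\rceil$. Rescale one cube to $[0,1]^d$, and let $F$ denote $f$ in the new coordinates. Let $\phi(x)\in[0,1]^\nu$ list the monomials of degree below $k$, so that $\nu=\binom{k+d-1}{d}$.

Write $F=P+E$, where $P=\langle\theta,\phi\rangle$ is the Taylor polynomial of $F$ at $0$. The derivatives of $E$ of order $k$ are bounded by $M\tau$, and those of lower order vanish at $0$. Taylor's theorem gives

$$
\|\theta\|_1\le\nu M,\qquad |\partial^{\mathbf i}E|\le e^dM\tau\quad\text{for }|\mathbf i|\le2. \tag{3}
$$

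A *chain* is a nonempty sequence $\mathbf z=(z_1,\dots,z_j)$ in the cube, with steps $v_i=\phi(z_i)-\phi(z_{i+1})$. It *covers* a point $x$ if

$$
\Big\|\phi(x)-\phi(z_1)+\sum_{i<j}c_iv_i\Big\|_\infty\le\tau\quad\text{for some }c\in\{0,1,2\}^{j-1}. \tag{4}
$$

A chain covers its own terms, and appending terms preserves coverage. Let $m$ be the least positive integer with $2^m>\lceil2m/\tau\rceil^\nu$. Then $m=O(\ln(3/\tau))$.

**Algorithm 1: Localize$(S,\tau)$**, for a finite set $S$ in one cube.

Set $U=S$, and repeat the following until $U$ is empty.

1. Choose a smallest nonempty $A\subseteq U$ such that every chain of at most $m$ points of $U$ that covers $A$ also covers at least half of $U$.
2. Make a $\tau$-comparison of every pair in $A$. Order $A$ by decreasing number of wins.
3. Start a chain $\mathbf z$ at the first point. Scan $A$ in order, appending each point not yet covered.
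4. For each set $I$ of at most $\nu$ step indices, output the *piece*
$$
W(\mathbf z,I)=\Big\{x\in S:\ \Big\|\phi(x)-\phi(z_1)+\sum_{i\in I}c_iv_i\Big\|_\infty\le\tau\ \text{ for some }c\in[-2m,2m]^I\Big\}.
$$
5. Delete from $U$ all points covered by $\mathbf z$.

**Lemma 3.** *Let $\Lambda=\ln(3|S|/\tau)$. Algorithm 1 makes $O(\Lambda^5)$ comparisons and outputs $O(\Lambda^{\nu+1})$ pieces. Some piece $W$ contains a maximizer of $F$ over $S$ and satisfies $\max_WP-\min_WP\le Cm^2\tau$.*

The algorithm does not know which piece is the good one, so it keeps them all.

### 4.2 Compression below the accuracy of the comparisons

A piece may be thin and curved, and $P$ may be steep across it. The next lemma shows that its shape does not matter.

**Lemma 4.** *For every nonempty finite $W\subseteq[0,1]^d$ and integer $N\ge1$, there is a set $H(W,N)\subseteq[0,1]^d$ of at most $CN^d$ points with the following property. Let $P$ be any polynomial of degree below $k$ with $\max_WP-\min_WP\le\rho$. Let $E$ be any $C^2$ function whose first and second partial derivatives are bounded by $\rho$. Then*

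$$
\max_{H(W,N)}(P+E)\ \ge\ \max_W(P+E)-C\rho/N^2 .
$$

Define **Compress$(S,\tau,\eta)$** as follows. Assign each point of $S$ to one of the $J^d$ cubes containing it, and run Algorithm 1 in each occupied cube. Return the union of the sets $H(W,N)$ over all nonempty pieces, in the original coordinates. Here $N=\lceil C'm\sqrt{\tau/\eta}\rceil$ for a sufficiently large constant $C'$.

**Lemma 5.** *Let $0<\eta\le\tau\le1$ and $\Lambda=\ln(3|S|/\tau)$. Compress makes $O(\Lambda^5\tau^{-d/k})$ $\tau$-comparisons, all between points of $S$. Its output $H$ satisfies*

$$
\max_Hf\ge\max_Sf-\eta,\qquad |H|=O\big(\Lambda^{\nu+d+1}\,\tau^{-d/k}(\tau/\eta)^{d/2}\big).
$$

The two counts correspond to the shoulder search and the tip search of Section 3.

### 4.3 Main algorithm: compression and elimination

For a verdict oracle, **Duel$(x,x',G)$** calls $\mathcal O(n,x,x')$ with $n=1,2,4,\dots$. It stops once the answer is nonzero or $n\ge\gamma/G^2$, and returns the last answer.

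**Algorithm 2: Main algorithm for verdict oracles.**

1. Set $\varepsilon=(\gamma/T)^{1-\alpha^*}$, $L=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\eta=\varepsilon/(L+1)$.
2. Let $S_0$ be a grid of $O(\eta^{-d})$ points with mesh at most $\eta/(dM)$.
3. For $\ell=0,\dots,L-1$:
   - Set $G_\ell=2^{-\ell}$ and $\tau_\ell=G_\ell^{4/(d+4)}\varepsilon^{d/(d+4)}$.
   - Set $H=\text{Compress}(S_\ell,\tau_\ell,\eta)$, or $H=S_\ell$ if $k=1$.
   - Pick any champion $\hat x\in S_\ell$. For each $x\in H$ in turn, replace $\hat x$ by $x$ if $\text{Duel}(\hat x,x,G_\ell)=1$.
   - In a second pass, set $S_{\ell+1}=\{\hat x\}\cup\{x\in H:\text{Duel}(\hat x,x,G_\ell)\ne-1\}$.
4. Play one point of $S_L$ against itself for the remaining periods.

**Algorithm 3: Algorithm for sign oracles.**

1. Set $\varepsilon=(\gamma/T)^{1-\alpha_2}$. Let $S$ be a grid of $O(\varepsilon^{-d})$ points with mesh at most $\varepsilon/(dM)$.
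2. Set $H=\text{Compress}(S,\varepsilon,\varepsilon)$, or $H=S$ if $k=1$.
3. Run a balanced knockout tournament of $\varepsilon$-comparisons on $H$, and commit to the winner.

Both algorithms are cut off after $T$ periods.

**Theorem 2.** *Let $f\in\Sigma_d(k,M)$, $T\ge2$ and $1\le\gamma\le T$. With any $\gamma$-verdict oracle, Algorithm 2 has regret $\tilde O(\gamma^{1-\alpha^*}T^{\alpha^*})$. With any $\gamma$-sign oracle, Algorithm 3 has regret $\tilde O(\gamma^{1-\alpha_2}T^{\alpha_2})$.*

Theorems 1 and 2 match in both $T$ and $\gamma$, up to logarithmic factors.

## 5. Application to proxy metrics and dueling bandits

**Corollary 1.** *The minimax regret over $\Sigma_d(k,M)$ is $\tilde\Theta(T^{\alpha^*})$ in each of these models:*

1. *a $(\gamma_1,\gamma_2)$-consistent oracle for an unknown proxy of $f$, with fixed $\gamma_1,\gamma_2\ge4$;*
2. *duels with a margin, with fixed $\gamma_0\ge1$.*

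The upper bounds follow from Theorem 2 and Examples 1 and 2. The lower bound for duels is Theorem 1, part 2(a). For proxies, use part 2(b) with $\gamma=1$. The difference of the two sample means is then a $(4\ln2,4)$-consistent oracle.

For instance, take $k=d=12$. The minimax exponent is $2/3$ when the oracle measures $f$, $9/13$ when it measures an unknown proxy, and $3/4$ when it reports only a winner.

## 6. Conclusion and future directions

The numerical oracle of Chang et al. (2025) can be replaced by three-valued verdicts, at no cost in the regret exponent, exactly when $1/k+1/d\ge1/4$. Replacing it by its sign always increases the exponent. Two questions remain.

**A common but unknown link.** Suppose win probabilities are an unknown function of $f(x')-f(x)$ alone and satisfy the margin condition. Theorem 2 applies, and it is tight when $1/k+1/d\ge1/4$. The instance (2) does not have this form, so the other regime is open.

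**Logarithms and computation.** Our lower bounds have no logarithmic factors, while the upper bounds carry a power of $\ln T$ that grows with $\nu$. A practical version of Compress would be useful.

---

# Supplementary material: proofs

## EC.1. Proofs of results in Section 3

### EC.1.1 Proof of Lemma 1

Let $N$ count how many of the $2T$ actions lie in $\Omega$. If $\mathbb E_0N\ge\min\{T/2,\gamma/(128V)\}$, the regret under $f_0$ is at least $ag\,\mathbb E_0N$. This suffices because $g\ge\varepsilon$.

Otherwise, condition 2 and Fubini's theorem show that the average of $\mathcal E_z$ over $Q$ is at most $V\mathbb E_0N<\gamma/128$. By condition 3, some $z$ has $\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le1/4$. For this $z$,

$$
\mathbb E_zN\le\mathbb E_0N+2T/4\le T.
$$

The regret under $f_z$ is therefore at least $a\varepsilon(2T-\mathbb E_zN)\ge a\varepsilon T$. $\square$

### EC.1.2 Proof of Lemma 2

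Since $\varepsilon\le\tau\le1/8$, we have $\varepsilon\le\psi'\le1$ and

$$
\psi(0)=0,\qquad\psi(4\tau)\ge\tau,\qquad\psi(1)=\tau+\varepsilon,\qquad\psi(2)=\tau+2\varepsilon. \tag{5}
$$

*Property 1.* The function $b$ is $C^k$ with compact support, so $w$ has bounded derivatives up to order $k$. The derivatives of $(\tau+2\varepsilon)b_z$ of order $j\le k$ are $O(\tau h^{-j})=O(1)$.

For the remaining term, write $w=q_+^{k+1}$ with $q(x)=1-\|4x-\mathbf 1\|_2^2$. Then

$$
\tau\Psi(w/\tau)=\tau\tilde\Psi\big(q/\tau^{1/(k+1)}\big),\qquad\text{where }\tilde\Psi(s)=\Psi(s_+^{k+1}).
$$

The fixed function $\tilde\Psi$ is smooth, and its derivative has compact support. So the derivatives of this term of order $j\le k$ are $O(\tau^{1-j/(k+1)})=O(1)$. Taking $a$ small puts $f_0$ and $f_z$ in $\Sigma_d(k,M)$.

On $\Omega$ we have $f_0=0$, while $\max f_0=a$. Outside $\Omega$ we have $f_z\le a\psi(1)=a(\tau+\varepsilon)$, while $f_z(z)=a(\tau+2\varepsilon)$. This gives both gap conditions.

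*Property 2.* We have $f_z=a\psi(u_z/a)$, and $v\mapsto a\psi(v/a)$ is strictly increasing and 1-Lipschitz. By (5), $0\le u_z\le2a\le1/4$.

*Property 3.* Where $b_z=0$, we have $u_z=aw$, so $D_z=0$. Where $b_z>0$, we have $w=0$, so

$$
D_z=a\psi^{-1}\big((\tau+2\varepsilon)b_z\big)\in[0,2a].
$$

By (5), $D_z\le4a\tau$ unless $b_z>\tau/(\tau+2\varepsilon)$. Since $b(x)\le(1-\|x\|_2^2)_+$, that inequality forces $\|x-z\|_2\le h\sqrt{2\varepsilon/\tau}$.

A uniform $z\in Q$ lies within distance $r$ of a given $x$ with probability at most $(8r)^d$. The average of $D_z(x)^2$ is therefore at most

$$
(8h)^d\big[(4a\tau)^2+(2a)^2(2\varepsilon/\tau)^{d/2}\big].\qquad\square
$$

### EC.1.3 Proof of Theorem 1

**Step 1: total variation.** Let $u_0,u_z$ be proxies for $f_0,f_z$ with values in $[0,1/4]$, and put $D_z=u_z-u_0$. We verify condition 3 of Lemma 1 for each feedback rule in parts 1 and 2.

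*Verdicts.* Let $r=\sqrt{\gamma/n}$. The base oracle returns the sign of $u_0(x')-u_0(x)$ if its magnitude exceeds $r/2$, and returns $0$ otherwise. This is valid for $f_0$. The oracle for $f_z$ gives the base answer whenever that is valid for $f_z$, and the true sign otherwise.

Suppose $|D_z(x')-D_z(x)|\le r/2$. A nonzero base answer then has the sign of $u_z(x')-u_z(x)$, and hence of $f_z(x')-f_z(x)$. A zero base answer implies $|f_z(x')-f_z(x)|\le|u_z(x')-u_z(x)|\le r$. In both cases the oracles agree. So the indicator that they disagree on a call is at most

$$
\frac{4\,(D_z(x')-D_z(x))^2}{r^2}\le\frac{8n}{\gamma}\big[D_z(x)^2+D_z(x')^2\big]. \tag{6}
$$

Run the policy with the same random seed in both environments. The transcripts coincide unless the base run makes a call on which the oracles disagree. A union bound gives

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\min\{1,8\mathcal E_z/\gamma\}\le\sqrt{8\mathcal E_z/\gamma}.
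$$

*Duels.* All win probabilities lie in $[1/4,3/4]$. In that range, the Bernoulli divergence is at most $16/3$ times the squared difference of the means. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le32\mathcal E_z/(3\gamma)$, and Pinsker's inequality gives condition 3.

*Gaussian scores.* Here $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\mathcal E_z/(2\gamma)$, and Pinsker's inequality applies again.

In the remaining steps, the assumption $T\ge C\gamma$ ensures that $\varepsilon,\tau\le8^{-k}$.

**Step 2: the exponent $\alpha_1$.** Use (2) with $u_0=f_0$, $\varepsilon=(\gamma/T)^{1/(p_1+1)}$ and $\tau=\varepsilon^{d/(d+4)}$. Then $(\varepsilon/\tau)^{d/2}=\tau^2$, so Lemma 2 gives $V=O(\tau^{2+d/k})=O(\varepsilon^{p_1})$. By Lemma 1, the regret is at least

$$
c\min\{\varepsilon T,\ \gamma\varepsilon^{-p_1}\}=c\gamma^{1-\alpha_1}T^{\alpha_1}.
$$

**Step 3: the exponent $\alpha_0$.** This is the classical instance. Take $h=\varepsilon^{1/k}$ and

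$$
f_0=a\varepsilon w,\qquad f_z=a\varepsilon(w+2b_z),
$$

and let each function be its own proxy. For small $a$, these lie in $\Sigma_d(k,M)$. Lemma 1 applies with $g=\varepsilon$ and $V=O(\varepsilon^{2+d/k})$, giving regret at least $c\min\{\varepsilon T,\gamma\varepsilon^{-p_0}\}$. Choose $\varepsilon=(\gamma/T)^{1/(p_0+1)}$. Together with Step 2, this proves parts 1 and 2.

**Step 4: sign oracles.** Keep the form of $f_z$ from Step 3, but take $f_0=aw$, so that $g=1$. The base oracle returns $1$ if $w(x')\ge w(x)$, and $-1$ otherwise. The oracle for $f_z$ copies this answer whenever it is valid, and gives the true sign otherwise.

If $b_z(x)=b_z(x')=0$, the base answer is valid for $f_z$. It is also valid if $n\le\gamma/\varepsilon^2$, because $f_z$ takes values in $[0,\varepsilon]$. The indicator of disagreement is therefore bounded by the right side of (6) with $D_z=\varepsilon\mathbf 1\{b_z>0\}$. The coupling of Step 1 gives condition 3.

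Lemma 1 with $V=O(\varepsilon^{2+d/k})$ now gives regret at least $c\min\{\varepsilon T,\gamma\varepsilon^{-p_2}\}$. Choose $\varepsilon=(\gamma/T)^{1/(p_2+1)}$. $\square$

## EC.2. Proofs of results in Section 4

We use two known facts.

**Fact 1 (Barycentric spanners).** Every finite family of vectors in $\mathbb R^\nu$ has a linearly independent subfamily that expresses each member with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

**Fact 2 (Yomdin–Gromov algebraic lemma).** Let $Z\subseteq[-1,1]^n$ be a nonempty set of dimension at most $d\le n$, defined by at most $q$ polynomial equations and inequalities of degree at most $q$. Then $Z$ is the union of the images of at most $C(n,q)$ maps $(0,1)^d\to Z$ of class $C^2$, whose components have first and second partial derivatives bounded by $1$. The number $C(n,q)$ does not depend on the coefficients of the polynomials. Complete proofs are in Burguet (2008) and Binyamini and Novikov (2021).

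### EC.2.1 Proof of Lemma 3

**Chains are short.** Consider any sequence $z_1,\dots,z_{m+1}$. The $2^m$ subset sums of its steps lie in $[-m,m]^\nu$, which is covered by $\lceil2m/\tau\rceil^\nu<2^m$ cubes of side $\tau$. Two sums share a cube. Hence $\|\sum_is_iv_i\|_\infty\le\tau$ for some nonzero $s\in\{-1,0,1\}^m$.

Let $j$ be the last index with $s_j\ne0$, and assume $s_j=1$ by symmetry. Since $\phi(z_{j+1})=\phi(z_1)-\sum_{i\le j}v_i$,

$$
\phi(z_{j+1})-\phi(z_1)+\sum_{i<j}(1-s_i)v_i=-\sum_{i\le j}s_iv_i .
$$

Thus $(z_1,\dots,z_j)$ covers $z_{j+1}$. Step 3 appends only uncovered points, so its chain has at most $m$ terms. It also covers all of $A$.

**Samples are small.** There are at most $(|U|+1)^m$ chains of at most $m$ points of $U$. Draw $n=\lceil m\log_2(|U|+1)\rceil$ independent uniform points of $U$. A chain covering less than half of $U$ covers all of them with probability below $2^{-n}$. By a union bound, some sample meets the requirement of Step 1. So $|A|\le n=O(\Lambda^2)$.

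Each iteration therefore makes $O(\Lambda^4)$ comparisons, outputs at most $m^\nu$ pieces, and removes at least half of $U$. There are $O(\Lambda)$ iterations. This proves both counts.

**Chains are almost decreasing.** Suppose $x$ precedes $x'$ in Step 2. Then either $x$ beat $x'$, or $x$ beat a point that beat $x'$. Otherwise $x'$ would have strictly more wins than $x$. Hence $F(x)\ge F(x')-2\tau$. By (3), with $C_1=2+2e^dM+\nu M$, every step of the chain satisfies

$$
\delta_i:=\langle\theta,v_i\rangle=P(z_i)-P(z_{i+1})\ge-C_1\tau. \tag{7}
$$

**The good piece.** Let $\bar x$ maximize $F$ over $S$. Some chain $\mathbf z$ produced by the algorithm covers $\bar x$, with coefficients $c$ as in (4). Pair the vector in (4) with $\theta$, and use (3) and $F(\bar x)\ge F(z_1)$. This gives

$$
\sum_ic_i\delta_i\le P(z_1)-P(\bar x)+\nu M\tau\le C_1\tau .
$$

By (7), every summand is at least $-2C_1\tau$. Therefore $|\delta_i|\le2mC_1\tau$ whenever $c_i\ne0$.

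Apply Fact 1 to the steps with $c_i\ne0$, and let $I$ index the resulting subfamily. Then $|I|\le\nu$, and $\sum_ic_iv_i=\sum_{i\in I}c_i'v_i$ with $|c_i'|\le2m$. So $\bar x\in W(\mathbf z,I)$. Every $x$ in this piece satisfies

$$
|P(x)-P(z_1)|\le\nu M\tau+2m\sum_{i\in I}|\delta_i|=O(m^2\tau).\qquad\square
$$

### EC.2.2 Proof of Lemma 4

Apply Fact 1 to $\{\phi(x):x\in W\}$, obtaining points $\omega_1,\dots,\omega_s\in W$ with $1\le s\le\nu$. Define

$$
Z=\Big\{(x,c)\in[0,1]^d\times[-1,1]^s:\ \phi(x)=\sum_{i=1}^sc_i\phi(\omega_i)\Big\}.
$$

The projection $(x,c)\mapsto x$ is injective on $Z$, because the $\phi(\omega_i)$ are independent. So $\dim Z\le d$. The image of the projection contains $W$.

The number and degrees of the constraints defining $Z$ are bounded in terms of $d$ and $k$. Fact 2 therefore covers $Z$ by $O(1)$ charts $t\mapsto(x(t),c(t))$. Each chart is Lipschitz, so it extends continuously to $[0,1]^d$. Let $H(W,N)$ consist of the points $x(t)$, over all charts and all $t\in\{0,1/N,\dots,1\}^d$. This set has $O(N^d)$ points and does not depend on $P$ or $E$.

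The constant monomial gives $\sum_ic_i=1$ on $Z$. In each chart,

$$
\Phi(t):=(P+E)(x(t))=P(\omega_1)+\sum_ic_i(t)\big[P(\omega_i)-P(\omega_1)\big]+E(x(t)).
$$

By the chain rule, the second partial derivatives of $\Phi$ are bounded by $(\nu+d+d^2)\rho$. Its Hessian thus has operator norm at most $K\rho$, where $K=d(\nu+d+d^2)$.

Take any point of $W$, and write it as $x(t_0)$ in some chart. The function $\Phi(t)+K\rho\|t-t_0\|_2^2/2$ is convex on the open cube, and by continuity on the closed cube. Its value at $t_0$ is at most its value at some vertex $t_1$ of a grid cell containing $t_0$. Hence

$$
\Phi(t_1)\ge\Phi(t_0)-\frac{Kd\rho}{2N^2}.\qquad\square
$$

### EC.2.3 Proof of Lemma 5

There are $J^d\le2^d\tau^{-d/k}$ cubes. By Lemma 3, each requires $O(\Lambda^5)$ comparisons and yields $O(\Lambda^{\nu+1})$ pieces. By Lemma 4, each piece contributes $O(m^d(\tau/\eta)^{d/2})$ points. This gives both counts.

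Consider a cube to which a maximizer of $f$ over $S$ is assigned, and the piece $W$ that Lemma 3 provides there. By (3), Lemma 4 applies to $W$ with $\rho=O(m^2\tau)$. The loss in value is $O(m^2\tau/N^2)$, which is at most $\eta$ when $C'$ is large. $\square$

### EC.2.4 Proof of Theorem 2

There are at most $T$ calls, so all answers are valid with probability at least $1-1/T$. The complementary event contributes at most $4M$ to the regret. We assume validity from now on. Cutting off a run can only reduce the sums bounded below.

**Invariants of Algorithm 2.** Let $B=\max\{2M,5\}$. We claim that, for $0\le\ell\le L$,

$$
\max_{S_\ell}f\ge f^*-(\ell+1)\eta,\qquad \operatorname{gap}(x)\le BG_\ell\ \text{ for all }x\in S_\ell. \tag{8}
$$

For $\ell=0$, this follows from the choice of grid and from $|f|\le M$. Suppose it holds for some $\ell<L$. By Lemma 5, or trivially if $k=1$,

$$
\max_Hf\ge f^*-(\ell+2)\eta\ge f^*-\varepsilon.
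$$

In the first pass, the champion's value never decreases. Each $x\in H$ becomes champion, is no better than the current champion, or ties with it to within $G_\ell$. So the final champion satisfies $f(\hat x)\ge\max_Hf-G_\ell$.

The second pass discards only points that are no better than $\hat x$, and it keeps $\hat x$. This preserves the first invariant. Every survivor has value at least $f(\hat x)-G_\ell$, so its gap is at most $\varepsilon+2G_\ell\le5G_{\ell+1}$. This proves (8).

**Regret of one duel.** Consider $\text{Duel}(\hat x,x,G_\ell)$, and put $\bar\Delta=\max\{G_\ell,|f(x)-f(\hat x)|\}\le B$. Every call before the last returned $0$ and had $n<\gamma/G_\ell^2$. It therefore had $n\le\gamma/\bar\Delta^2$. So the duel lasts at most $1+4\gamma/\bar\Delta^2$ periods.

The champion has gap at most $BG_\ell$, so each period costs at most $(2B+1)\bar\Delta$. The duel thus costs $O(\gamma/G_\ell)$, however poor $x$ is.

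**Regret of one round.** We have $\ln(3|S_\ell|/\tau_\ell)=O(\ln T)$. Indeed, $\tau_\ell\ge\varepsilon\ge1/T$, and the initial grid has size polynomial in $T$. Each later list has at most $T+1$ points, because each member other than the champion passed a duel of its own.

Let $k\ge2$. Compress compares only points of $S_\ell$. By (8) and Lemma 5, it costs

$$
\tilde O\big(\tau_\ell^{-d/k}\cdot\gamma\tau_\ell^{-2}\cdot G_\ell\big).
$$

The $2|H|$ duels cost

$$
\tilde O\big(\tau_\ell^{-d/k}(\tau_\ell/\varepsilon)^{d/2}\cdot\gamma/G_\ell\big).
$$

The choice of $\tau_\ell$ gives $(\tau_\ell/\varepsilon)^{d/2}=(G_\ell/\tau_\ell)^2$. Both costs are therefore $\tilde O(\gamma G_\ell\tau_\ell^{-2-d/k})$.

For fixed $\varepsilon$, the quantity $G_\ell\tau_\ell^{-2-d/k}$ is a constant times a power of $G_\ell\in[\varepsilon,1]$. It is thus largest at an endpoint. It equals $\varepsilon^{-p_0}$ at $G_\ell=\varepsilon$ and $\varepsilon^{-p_1}$ at $G_\ell=1$. With $p^*=\max\{p_0,p_1\}$, a round costs $\tilde O(\gamma\varepsilon^{-p^*})$.

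If $k=1$, a round consists of $\tilde O(\varepsilon^{-d})$ duels. It costs $\tilde O(\gamma\varepsilon^{-1-d})=\tilde O(\gamma\varepsilon^{-p_0})$.

**Total for Algorithm 2.** There are $O(\ln T)$ rounds. Since $G_L<2\varepsilon$, the final commitment costs at most $4B\varepsilon T$. With $\varepsilon=(\gamma/T)^{1/(p^*+1)}$, the total regret is

$$
\tilde O\big(\gamma\varepsilon^{-p^*}+\varepsilon T\big)=\tilde O\big(\gamma^{1-\alpha^*}T^{\alpha^*}\big).
$$

**Algorithm 3.** By Lemma 5, or directly if $k=1$, we have $|H|=\tilde O(\varepsilon^{-d/k})$ and $\max_Hf\ge f^*-2\varepsilon$. Each of the $\lceil\log_2|H|\rceil$ knockout rounds lowers the best remaining value by at most $\varepsilon$. So the winner has gap $\tilde O(\varepsilon)$.

Altogether, $\tilde O(\varepsilon^{-d/k})$ comparisons are made. Each lasts $O(\gamma/\varepsilon^2)$ periods, at a cost of at most $4M$ per period. The regret is

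$$
\tilde O\big(\gamma\varepsilon^{-p_2}+\varepsilon T\big)=\tilde O\big(\gamma^{1-\alpha_2}T^{\alpha_2}\big).\qquad\square
$$
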